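\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obs}{\bm{O}_{\bm{T}_{m}}}

\begin{document}

\title{Technical Report: A Counting Proof of Observability under Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n$-dimensional linear system with rotationally invariant random
matrices and a $K$-sparse initial state. Dai and Y\"uksel showed that
$\ell_{1}$-minimization recovers this state with high probability once the
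observability matrix has rank $r$ of order $K\log(n/K)$. We give a short proof
that quotes no result from compressive sensing. Every failure of recovery is
witnessed by a short integer vector, and one union bound over these vectors
shows that the failure probability is at most $(128K\ln(en/K)/r)^{r/2}$. The
bound $e^{-cn}$ printed in the original theorem is false in general. We
determine exactly when it is true, and our estimate implies it in all those
cases.
\end{abstract}

\section{Introduction}\label{sec:intro}

An arbitrary initial state of a linear system can be determined from the
outputs only if the observability matrix has rank $n$. A sparse state needs
much less. The main theorem of Dai and Y\"uksel \cite[Theorem 12]{DY} says that
rank of order $K\log(n/K)$ suffices for a $K$-sparse state, provided the system
matrices are independent and rotationally invariant.

Their proof follows the invariance through a Jordan decomposition and several
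singular value decompositions. It then appeals to a theorem of Rudelson and
Vershynin \cite{RV05}, which rests on the Garnaev--Gluskin theorem and on
Gaussian concentration of measure. In this paper we replace both parts. The
first becomes a change of coordinates. The second becomes a variance
computation, a Gaussian integral and a count of integer vectors. The resulting
theorem has a weaker hypothesis and explicit constants, and it covers all
sparse states at once.

One point in the original statement needs correction. The failure probability
is given in \cite{DY} as $e^{-cn}$, whereas the result quoted from \cite{RV05}
gives $e^{-cr}$, with $r$ the rank. We show that $e^{-cn}$ is false in general.
We prove $e^{-cr}$ in the whole range of the theorem, and $e^{-cn}$ in every
part of that range where it is true.

The model is set up in Section \ref{sec:problem}, and the known proofs of
sparse recovery are reviewed in Section \ref{sec:prelim}. Section
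\ref{sec:det} gives a criterion valid for every system, which Section
\ref{sec:stoch} applies to random systems. The remaining proofs are collected
in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

The system is $\bm{x}_{t+1}=\bm{A}\bm{x}_{t}$, $\bm{y}_{t}=\bm{C}\bm{x}_{t}$,
with $\bm{A}\in\R^{n\times n}$ and $\bm{C}\in\R^{d_{y}\times n}$. Outputs are
received at the nonnegative integer times $\bm{T}_{m}=\{t_{1},\dots,t_{m}\}$.
Stacking them gives $\bm{y}=\Obs\bm{x}_{0}$, where
\[
\Obs=\left[(\bm{C}\bm{A}^{t_{1}})^{T},\dots,(\bm{C}\bm{A}^{t_{m}})^{T}\right]^{T}.
\]
We regard the times as fixed. Random times independent of $(\bm{A},\bm{C})$ are
covered by conditioning on them. Fix also an integer $1\le K<n$ and a known
orthogonal matrix $\bm{B}$, and put $\bm{\Phi}=\Obs\bm{B}$.

\begin{defn}
A vector $\bm{s}\in\R^{n}$ with at most $K$ nonzero entries is
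\emph{$K$-sparse}. The matrix $\bm{\Phi}$ \emph{recovers} $\bm{s}$ if $\bm{s}$
is the unique solution of
\begin{equation}
\min_{\bm{s}'}\;\|\bm{s}'\|_{1}\quad\text{subject to}\quad
\bm{\Phi}\bm{s}'=\bm{\Phi}\bm{s}.\label{eq:l1}
\end{equation}
\end{defn}

If $\bm{x}_{0}=\bm{B}\bm{s}$, then $\bm{\Phi}\bm{s}=\bm{y}$, so recovery means
that $\ell_{1}$-minimization finds the initial state from the outputs. The
feasible set of (\ref{eq:l1}) is $\bm{s}+\ker\bm{\Phi}$. Hence recovery depends
on $\bm{\Phi}$ only through its kernel.

A related model was studied independently of \cite{DY} by Wakin, Sanandaji and
Vincent \cite{WSV}. The later papers \cite{SWV,JM} prove restricted isometry
estimates for observability matrices. Their guarantees depend on properties of
$\bm{A}$, whereas the theorem treated here involves only the rank of $\Obs$.

\section{Preliminaries and Compressive Sensing}\label{sec:prelim}

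Throughout, $\bm{G}$ is an $r\times n$ matrix of independent standard Gaussian
entries, with $1\le r\le n$. The result behind \cite{DY} is
\cite[Theorem 2.1]{RV05}: for absolute constants $c,C_{0}>0$, if $K<cn$ and
$r\ge C_{0}K\log(n/K)$, then $\bm{G}$ recovers all $K$-sparse vectors with
probability at least $1-e^{-cr}$. We do not use this result, but we recall its
three standard short proofs for comparison.

The first goes through the restricted isometry property. Baraniuk, Davenport,
DeVore and Wakin \cite{BDDW} prove concentration for one vector, build nets of
the sparse unit vectors by a volume argument, and extend the estimate from the
nets to all sparse vectors; see also the survey \cite{CMR}. A separate theorem
\cite{CT} then converts this property into recovery.

The second \cite{RV08} combines a Gaussian width estimate with Gordon's escape
theorem, which depends on a comparison inequality for Gaussian processes. A
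recent account is in \cite{BSS}.

The third, due to Lecu\'e and Mendelson \cite{LM}, bounds the matrix from below
on all sparse vectors by means of VC dimension and empirical processes. The
bound is then transferred to other vectors by Maurey's sampling method
\cite{Pisier}, following Oliveira \cite[Lemma 5.1]{Oliveira}.

There are also short proofs for a single fixed vector, such as \cite{AR}. The
bound obtained there is of order $K\log n$, which is not enough for the present
theorem.

Apart from the Haar measure on the orthogonal group, we need only the
inequality $\binom{N}{k}\le(eN/k)^{k}$ and the Gaussian integral
\begin{equation}
\E\,e^{\lambda\|\bm{g}\|_{2}^{2}}=(1-2\lambda)^{-r/2},\qquad\lambda<1/2,
\label{eq:mgf}
\end{equation}
for a standard Gaussian vector $\bm{g}\in\R^{r}$.

\section{The Deterministic Model}\label{sec:det}

This section reduces recovery to finitely many inequalities, for an arbitrary
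matrix. Write $\bm{e}_{1},\dots,\bm{e}_{n}$ for the natural basis, and for an
integer $q\ge1$ let
\[
\mathcal{Z}_{q}=\{\bm{z}\in\mathbb{Z}^{n}:\ \|\bm{z}\|_{1}=q\}.
\]

\begin{prop}\label{prop:witness}
Suppose that a real matrix $\bm{\Phi}$ with $n$ columns fails to recover some
$K$-sparse vector. Then for every integer $q\ge1$ there are
$\bm{z}\in\mathcal{Z}_{q}$ and $j\in\{1,\dots,n\}$ such that
\begin{equation}
\frac{\|\bm{\Phi}\bm{z}\|_{2}^{2}}{\|\bm{z}\|_{2}^{2}}
\le\frac{4K}{q}\,\|\bm{\Phi}\bm{e}_{j}\|_{2}^{2}.\label{eq:witness}
\end{equation}
\end{prop}

\begin{IEEEproof}
See Section \ref{sub:witness}.
\end{IEEEproof}

\begin{rem}
Both steps of the proof are borrowed. The passage from recovery to the ratio of
the $\ell_{1}$ and $\ell_{2}$ norms on the kernel is standard \cite{KT,Zhang}.
The sampling step is the computation of \cite[Lemma 5.1]{Oliveira} and
\cite[Lemma 2.7]{LM}, specialized to a kernel vector. Counting the possible
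samples, as we do later, is also the classical use of Maurey's method in
entropy estimates.
\end{rem}

\section{The Stochastic Model}\label{sec:stoch}

We now let the system be random and show that no pair $(\bm{z},j)$ is likely to
satisfy (\ref{eq:witness}).

The closest earlier proof is that of \cite{LM}, which is designed for much more
general random rows. Ours differs from it in two ways. First, \cite{LM} retains
only the fact that the sampled vector is sparse. It therefore needs a lower
bound that holds uniformly on a continuum of vectors, and this bound is the
main ingredient of that proof. We retain the fact that the sample is an integer
vector. The uniform bound then disappears, and no net or approximation argument
takes its place. Second, \cite{LM} bounds the column norms separately. We treat
the two sides of (\ref{eq:witness}) together, so that one tail estimate
suffices. We have not found this shortcut in the literature.

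\subsection{The Isotropy of Random Kernels}

Call a random subspace $\mathcal{N}$ of $\R^{n}$ \emph{isotropic} if
$\bm{Q}\mathcal{N}$ has the law of $\mathcal{N}$ for every orthogonal matrix
$\bm{Q}$. The following lemma is the familiar uniqueness of the invariant law
on subspaces of a given dimension.

\begin{lem}\label{lem:iso}
Let $\mathcal{N}$ be isotropic, and suppose that $\dim\mathcal{N}=n-r$ has
positive probability. Conditionally on this event, $\mathcal{N}$ has the law of
$\ker\bm{G}$.
\end{lem}

\begin{IEEEproof}
Let $\bm{U}$ be a Haar orthogonal matrix independent of $\mathcal{N}$. For a
fixed subspace $E$ of dimension $n-r$, the law $\mu$ of $\bm{U}E$ does not
depend on $E$: any other such subspace is $\bm{Q}E$ for an orthogonal $\bm{Q}$,
and $\bm{U}\bm{Q}$ has the law of $\bm{U}$. Since $\mathcal{N}$ has the law of
$\bm{U}\mathcal{N}$, its conditional law is $\mu$. The same applies to
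$\ker\bm{G}$, which is isotropic and has dimension $n-r$ almost surely.
\end{IEEEproof}

\subsection{Results for Stochastic Models}

Our only assumption is that the law of the system is unchanged by an orthogonal
change of state coordinates:
\begin{equation}
(\bm{Q}^{T}\bm{A}\bm{Q},\,\bm{C}\bm{Q})\overset{d}{=}(\bm{A},\bm{C})
\quad\text{for all orthogonal }\bm{Q}.\label{eq:inv}
\end{equation}
This holds under the hypothesis of \cite[Theorem 12]{DY}, namely that $\bm{A}$
and $\bm{C}$ are independent and each is left and right rotationally invariant.

\begin{thm}\label{thm:main}
Assume (\ref{eq:inv}), and condition on $\operatorname{rank}\Obs=r$, where
$r\ge1$ is any value taken with positive probability. The probability that
$\bm{\Phi}=\Obs\bm{B}$ fails to recover some $K$-sparse vector is at most
\begin{equation}
\left(\frac{128\,K\ln(en/K)}{r}\right)^{r/2}.\label{eq:main}
\end{equation}
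In particular, if $r\ge512K\ln(en/K)$, then with probability at least
$1-2^{-r}$, $\ell_{1}$-minimization reconstructs every initial state
$\bm{x}_{0}=\bm{B}\bm{s}$ with $\bm{s}$ $K$-sparse.
\end{thm}

The single tail estimate in the proof is the following. It is a Chernoff
computation of the kind used by Dasgupta and Gupta \cite{DG}.

\begin{lem}\label{lem:ratio}
For unit vectors $\bm{u},\bm{v}\in\R^{n}$ and $\varepsilon>0$,
\[
\Pr\left(\|\bm{G}\bm{u}\|_{2}^{2}\le\varepsilon\|\bm{G}\bm{v}\|_{2}^{2}\right)
\le(4\varepsilon)^{r/2}.
\]
\end{lem}

Sections \ref{sub:ratio} and \ref{sub:main} prove the lemma and the theorem.

\begin{rem}
The threshold is written as $O(K\log(n/K))$ in \cite{DY}. It agrees with ours
up to a constant when $K/n$ is bounded away from $1$, as is assumed in
\cite{RV05}. For instance, $\ln(en/K)\le2.5\ln(n/K)$ when $K\le n/2$. Some such
convention is needed, because $K\ln(n/K)<1$ at $K=n-1$.
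\end{rem}

The rest of this section concerns the probability $1-e^{-cn}$ stated in
\cite{DY}. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:lower}
In the setting of Theorem \ref{thm:main}, let $K\le r<n$, and fix a vector
$\bm{s}$ with exactly $K$ nonzero entries. The probability that $\bm{\Phi}$
fails to recover $\bm{s}$ is at least $(K/(100r))^{r/2}$.
\end{prop}

\begin{IEEEproof}
See Section \ref{sub:lower}.
\end{IEEEproof}

For example, take $K=1$ and $d_{y}=\lceil C_{0}\ln n\rceil$, with any constant
$C_{0}>0$ and $n$ large. Let $\bm{A}$ and $\bm{C}$ be independent standard
Gaussian matrices, and observe at time $0$ only. Then $r=d_{y}$ almost surely,
and the hypotheses of \cite[Theorem 12]{DY} hold. Yet recovery fails with
probability at least $e^{-O(\ln n\ln\ln n)}$, which eventually exceeds
$e^{-cn}$ for every $c>0$. The next corollary shows that (\ref{eq:main})
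delivers the bound $e^{-cn}$ whenever that bound is true.

\begin{cor}\label{cor:exponent}
Consider any family of triples $(n,K,r)$ with $512K\ln(en/K)\le r<n$. Let $p$
be the failure probability in either Theorem \ref{thm:main} or Proposition
\ref{prop:lower}. There is a $c>0$ with $p\le e^{-cn}$ throughout the family if
and only if there is an $a>0$ with $r\ln(r/K)\ge an$ throughout the family.
\end{cor}

\begin{IEEEproof}
See Section \ref{sub:exponent}.
\end{IEEEproof}

In particular, the bound of \cite{DY} holds when $r$ is at least a fixed
fraction of $n$. In the omitted case $r=n$, the kernel is trivial and recovery
is certain.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:witness}}\label{sub:witness}

Suppose that $\bm{s}$ has support $S$, with $|S|\le K$, and is not recovered.
Then some nonzero $\bm{w}\in\ker\bm{\Phi}$ satisfies
\[
\|\bm{s}\|_{1}\ge\|\bm{s}+\bm{w}\|_{1}
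\ge\|\bm{s}\|_{1}-\|\bm{w}_{S}\|_{1}+\|\bm{w}_{S^{c}}\|_{1}.
\]
Hence $\|\bm{w}\|_{1}\le2\|\bm{w}_{S}\|_{1}\le2\sqrt{K}\|\bm{w}\|_{2}$. Rescale
$\bm{w}$ so that $\|\bm{w}\|_{1}=1$, and thus $\|\bm{w}\|_{2}^{2}\ge1/(4K)$.

Let $\bm{\xi}$ equal $\operatorname{sign}(w_{i})\bm{e}_{i}$ with probability
$|w_{i}|$, and let $\bm{z}$ be the sum of $q$ independent copies of $\bm{\xi}$.
Each coordinate is always drawn with the same sign, so
$\bm{z}\in\mathcal{Z}_{q}$. We have $\E\bm{\xi}=\bm{w}$ and
$\E\bm{\Phi}\bm{\xi}=\bm{0}$. If $\bm{\Phi}\bm{e}_{j}$ is a longest column of
$\bm{\Phi}$, it follows that
\begin{align*}
\E\|\bm{\Phi}\bm{z}\|_{2}^{2}&=q\,\E\|\bm{\Phi}\bm{\xi}\|_{2}^{2}
\le q\,\|\bm{\Phi}\bm{e}_{j}\|_{2}^{2},\\
\E\|\bm{z}\|_{2}^{2}&\ge\|\E\bm{z}\|_{2}^{2}
=q^{2}\|\bm{w}\|_{2}^{2}\ge q^{2}/(4K).
\end{align*}
So $\|\bm{\Phi}\bm{z}\|_{2}^{2}-(4K/q)\|\bm{\Phi}\bm{e}_{j}\|_{2}^{2}\|\bm{z}\|_{2}^{2}$
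has nonpositive mean, and some value of $\bm{z}$ satisfies (\ref{eq:witness}).
\hfill$\diamond$

\subsection{Proof of Lemma \ref{lem:ratio}}\label{sub:ratio}

Write $\bm{v}=\alpha\bm{u}+\beta\bm{u}'$, where $\bm{u}'$ is a unit vector
orthogonal to $\bm{u}$ and $\alpha^{2}+\beta^{2}=1$. Then $\bm{g}=\bm{G}\bm{u}$
and $\bm{h}=\bm{G}\bm{u}'$ are independent standard Gaussian vectors, and
$\|\bm{G}\bm{v}\|_{2}^{2}\le\|\bm{g}\|_{2}^{2}+\|\bm{h}\|_{2}^{2}$ by the
Cauchy--Schwarz inequality. The event in the lemma therefore implies that
$Y=\|\bm{h}\|_{2}^{2}+(1-1/\varepsilon)\|\bm{g}\|_{2}^{2}$ is nonnegative. By
(\ref{eq:mgf}),
\[
\Pr(Y\ge0)\le\E\,e^{Y/4}
=2^{r/2}\left(\frac{2\varepsilon}{1+\varepsilon}\right)^{r/2},
\]
which is at most $(4\varepsilon)^{r/2}$. \hfill$\diamond$

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

Since $\bm{C}\bm{Q}(\bm{Q}^{T}\bm{A}\bm{Q})^{t}=\bm{C}\bm{A}^{t}\bm{Q}$,
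assumption (\ref{eq:inv}) gives $\Obs\bm{Q}\overset{d}{=}\Obs$ for every
orthogonal $\bm{Q}$. Thus $\ker\bm{\Phi}$ is isotropic. Recovery depends only
on the kernel, so by Lemma \ref{lem:iso} we may replace $\bm{\Phi}$ by
$\bm{G}$.

Put $L=\ln(en/K)\ge1$. We may assume $r\ge128KL$, as otherwise (\ref{eq:main})
exceeds $1$. Take $q=\lceil r/L\rceil$, so that $3K\le q\le n$. Every element
of $\mathcal{Z}_{q}$ is the sum of a multiset of $q$ of the $2n$ vectors
$\pm\bm{e}_{i}$. Hence
\[
|\mathcal{Z}_{q}|\le\binom{2n+q-1}{q}\le\left(\frac{3en}{q}\right)^{q}
\le e^{qL}\le e^{r+L}.
\]
Also $n\le\binom{n}{K}\le e^{KL}$. The number of pairs $(\bm{z},j)$ is
therefore at most $e^{r+2KL}\le e^{65r/64}\le8^{r/2}$.

By Lemma \ref{lem:ratio}, each pair satisfies (\ref{eq:witness}) with
probability at most $(16K/q)^{r/2}\le(16KL/r)^{r/2}$. By Proposition
\ref{prop:witness} and the union bound, recovery fails with probability at most
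$(128KL/r)^{r/2}$. \hfill$\diamond$

\subsection{Proof of Proposition \ref{prop:lower}}\label{sub:lower}

As above, replace $\bm{\Phi}$ by $\bm{G}$. After permuting columns, assume that
$\bm{s}$ has support $\{1,\dots,K\}$ and signs $\sigma_{1},\dots,\sigma_{K}$.
By Lemma \ref{lem:iso} in dimension $r+1$, the kernel of the first $r+1$
columns of $\bm{G}$ has the law of the line spanned by a standard Gaussian
vector $\bm{h}\in\R^{r+1}$. Pad $\bm{h}$ with zeros. If
\begin{equation}
\sum_{i=1}^{K}\sigma_{i}h_{i}>\sum_{i=K+1}^{r+1}|h_{i}|,\label{eq:bad}
\end{equation}
then $\|\bm{s}-\tau\bm{h}\|_{1}<\|\bm{s}\|_{1}$ for small $\tau>0$, and
recovery fails.

The left side of (\ref{eq:bad}) is $\sqrt{K}\gamma$, where $\gamma$ is standard
Gaussian and independent of the at most $r$ terms on the right. Put
$b=\sqrt{K/r}\le1$. Then (\ref{eq:bad}) holds if $\gamma>\sqrt{r}$ and
$|h_{i}|\le b$ for all $i>K$.

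The variable $\sqrt{r}\gamma$ has the law of a sum of $r$ independent standard
Gaussians, so $\Pr(\gamma>\sqrt{r})\ge\Pr(\gamma>1)^{r}\ge0.15^{r}$. By
concavity in $b$, $\Pr(|h_{i}|\le b)\ge b\Pr(|h_{i}|\le1)\ge0.68b$. Thus
(\ref{eq:bad}) has probability at least
$(0.15\cdot0.68\,b)^{r}\ge(b/10)^{r}=(K/(100r))^{r/2}$. \hfill$\diamond$

\subsection{Proof of Corollary \ref{cor:exponent}}\label{sub:exponent}

Put $\rho=r/K\ge512$ and $L=\ln(en/K)$. For either meaning of $p$, Theorem
\ref{thm:main} and Proposition \ref{prop:lower} give
\[
\rho^{-r}\le(100\rho)^{-r/2}\le p\le(128L/\rho)^{r/2}\le2^{-r}.
\]
If $p\le e^{-cn}$, the lower bound yields $r\ln\rho\ge cn$.

Conversely, suppose that $r\ln\rho\ge an$. Then $n/K\le(\rho\ln\rho)/a$, so
there is a $\rho_{0}>1$, depending only on $a$, such that $128L\le\sqrt{\rho}$
whenever $\rho\ge\rho_{0}$. For such $\rho$ we get
$p\le\rho^{-r/4}\le e^{-an/4}$. For $\rho<\rho_{0}$ we have
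$r\ge an/\ln\rho_{0}$, and so $p\le2^{-an/\ln\rho_{0}}$. \hfill$\diamond$

\section{Concluding Remarks}\label{sec:conclusion}

We have proved the observability theorem of \cite{DY} from first principles,
with its probability estimate corrected. The dynamics enter only through the
isotropy of the kernel, and sparse recovery reduces to counting integer
vectors.

Assumption (\ref{eq:inv}) also covers the example $\bm{A}=\bm{H}\bm{H}^{T}$
proposed in \cite{DY}, with $\bm{H}$ standard Gaussian and $\bm{C}$ independent
and right invariant. This $\bm{A}$ is invariant under conjugation, though not
under separate left and right rotations.

We have not optimized the constants, and the Gaussian width method \cite{RV08}
gives a much smaller one in the rank threshold. As in \cite{DY}, the
observations here are noiseless. With noise, the rank alone cannot control the
error, since rescaling $\bm{C}$ preserves the rank but changes the
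signal-to-noise ratio.

\begin{thebibliography}{17}

\bibitem{DY} W.~Dai and S.~Y\"uksel, ``Technical report: Observability of a
linear system under sparsity constraints,'' arXiv:1204.3097, 2012.

\bibitem{RV05} M.~Rudelson and R.~Vershynin, ``Geometric approach to
error-correcting codes and reconstruction of signals,'' \emph{Int. Math. Res.
Not.}, no.~64, 2005. Numbering as in arXiv:math/0502299.

\bibitem{WSV} M.~B. Wakin, B.~M. Sanandaji, and T.~L. Vincent, ``On the
observability of linear systems from random, compressive measurements,'' in
\emph{Proc. 49th IEEE Conf. Decision and Control}, 2010.

\bibitem{SWV} B.~M. Sanandaji, M.~B. Wakin, and T.~L. Vincent, ``Technical
report: Observability with random observations,'' arXiv:1211.4077, 2012.

\bibitem{JM} G.~Joseph and C.~R. Murthy, ``On the observability of a linear
system with a sparse initial state,'' \emph{IEEE Signal Process. Lett.},
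vol.~25, no.~7, pp.~994--998, 2018.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple
proof of the restricted isometry property for random matrices,'' \emph{Constr.
Approx.}, vol.~28, 2008.

\bibitem{CMR} H.-H. Chou, J.~Maly, and H.~Rauhut, ``Compressive sensing --
Introduction and relations to deep learning,'' arXiv:2608.24211, 2026.

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,''
\emph{IEEE Trans. Inform. Theory}, vol.~51, 2005.

\bibitem{RV08} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from
Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61,
2008.

\bibitem{BSS} A.~S. Bandeira, A.~Singer, and T.~Strohmer, \emph{Mathematics of
Data Science}, arXiv:2607.11938, 2026.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment
assumptions,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017. Numbering as in
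arXiv:1401.2188.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de
B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique,
1980--1981.

\bibitem{Oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms,
with applications to ordinary least squares and restricted eigenvalue
properties,'' arXiv:1312.2903, 2013.

\bibitem{AR} U.~Ayaz and H.~Rauhut, ``Nonuniform sparse recovery with
subgaussian matrices,'' arXiv:1007.2354, 2010.

\bibitem{KT} B.~S. Kashin and V.~N. Temlyakov, ``A remark on compressed
sensing,'' \emph{Math. Notes}, vol.~82, 2007.

\bibitem{Zhang} Y.~Zhang, ``On theory of compressive sensing via
$\ell_{1}$-minimization: Simple derivations and extensions,'' Rice University,
CAAM Tech. Rep. TR08-11, 2008.

\bibitem{DG} S.~Dasgupta and A.~Gupta, ``An elementary proof of a theorem of
Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol.~22,
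2003.

\end{thebibliography}

\end{document}
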